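# A SHORT PROOF OF SADDLEPOINT DUALITY FOR FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a feasible fractional program with a positive denominator and a finite optimal value. Bitran and Magnanti proved that it has no fractional duality gap if its auxiliary problem has no Lagrangian gap, provided that either the auxiliary dual is solvable or the denominator is bounded away from zero. We derive both theorems, under their original hypotheses, from one pointwise inequality. The proof condenses the original arguments and is not a new method. When the denominator is at least δ > 0, the inequality also bounds the fractional gap by 1/δ times the auxiliary gap.

## Introduction

A fractional program asks for the supremum v of a ratio n(x)/d(x) over those points of a set X that satisfy g(x) ≥ 0. Its natural dual is built from Gol'štein's fractional Lagrangian [n(x) + ug(x)]/d(x). The purpose of this note is to simplify the proof of the main duality result of Bitran and Magnanti [2, Theorems 2.1 and 2.2]. That result transfers duality to the fractional program from the auxiliary problem of maximizing n(x) − vd(x). It requires no convexity, compactness, differentiability or primal optimal solution.

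Earlier work follows three routes. Gol'štein [5] and Bector [1] treat the fractional Lagrangian directly, under convexity and regularity assumptions. Schaible [9] converts a concave-convex ratio problem into a convex program and dualizes that program. The third route uses the parametric problem of Jagannathan [6] and Dinkelbach [4]. It is the route of [2], and Boţ, Hodrea and Wanka [3] later used it to obtain Farkas-type results. For problems with several ratios, Jagannathan and Schaible [7] derive duality from Farkas' lemma.

The simplest proofs we know at the generality of [2] are the ones given there. They consist of two separate arguments, one using an optimal multiplier and the other a family of ε-optimal multipliers. Each also calls on a weak duality lemma and on an earlier discussion of the auxiliary problem. We instead write one inequality that holds for every multiplier, and each theorem follows from it in a sentence. No approximate multipliers are chosen, and no lemma or outside theorem is used.

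The gain is modest, since the original proofs are already short and elementary. Division by d(x), their essential step, is ours as well. Our inequality is also of a familiar kind: it is an error estimate for Dinkelbach's method (compare [2, Section 1] and Schaible [10]), applied to the fractional Lagrangian in place of the objective. What we claim is a shorter, unified proof that also gives a quantitative conclusion.

Section 1 fixes notation. Section 2 gives the proof, followed by a bound on the duality gap and examples concerning the hypotheses.

## 1. The Dual and Auxiliary Problems

Let X be a subset of $R^n$. Let n and d be real valued functions on X, with d(x) > 0 for every x ∈ X, and let g map X into $R^m$. The fractional program is

$$v=\sup\Big\{f(x)=\frac{n(x)}{d(x)} : x\in F\Big\},\qquad F=\{x\in X: g(x)\ge 0\}, \tag{P}$$

and its fractional dual is

$$w=\inf_{u\ge0}\ \sup_{x\in X}L(x,u),\qquad L(x,u)=\frac{n(x)+ug(x)}{d(x)}. \tag{D}$$

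If F ≠ ∅ and v < +∞, then v is a real number. The auxiliary problem and its ordinary Lagrangian dual are then

$$r=\sup_{x\in F}\{n(x)-vd(x)\}, \tag{A}$$

$$h=\inf_{u\ge 0}H(u),\qquad H(u)=\sup_{x\in X}\{n(x)-vd(x)+ug(x)\}. \tag{AD}$$

The values w, h and H(u) may be +∞. We write $t^+=\max(t,0)$.

## 2. Duality

Parts (a) and (b) below are Theorems 2.1 and 2.2 of [2], respectively.

**Theorem 2.1** (Bitran and Magnanti): *Let F ≠ ∅, v < +∞ and r = h.*

*(a) If some $\bar u\ge0$ attains the infimum in (AD), then v = w and $\bar u$ attains the infimum in (D).*

*(b) If d(x) ≥ δ on X for some δ > 0, then v = w.*

**Proof:** For x ∈ F and u ≥ 0 we have L(x,u) ≥ f(x) and n(x) − vd(x) ≤ 0, so w ≥ v and h = r ≤ 0. For all x ∈ X and u ≥ 0,

$$L(x,u)-v=\frac{n(x)-vd(x)+ug(x)}{d(x)}\le\frac{H(u)}{d(x)}. \tag{2.1}$$

In case (a) the right side is nonpositive at $u=\bar u$, so $w\le\sup_{x\in X} L(x,\bar u)\le v$. In case (b) it is at most $H(u)^+/\delta$, whose infimum over u ≥ 0 is $h^+/\delta=0$, so w ≤ v. //

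This completes the proof of the main result. The rest of the section records what else (2.1) gives and shows the role of each hypothesis. Since (2.1) does not depend on the equality r = h, it also applies when the auxiliary problem has a gap.

**Corollary 2.1:** *Let F ≠ ∅ and v < +∞.*

*(a) If $\bar u\ge0$ and $H(\bar u)\le 0$, then v = w and $\bar u$ attains the infimum in (D).*

*(b) If d(x) ≥ δ > 0 on X, then*

$$0\le w-v\le\frac{h^+}{\delta}\le\frac{h-r}{\delta}. \tag{2.2}$$

**Proof:** The inequalities w ≥ v, r ≤ 0 and (2.1) were obtained without using r = h. Putting $u=\bar u$ in (2.1) gives (a). For (b), apply $\inf_{u\ge0}\sup_{x\in X}$ to $L(x,u)-v\le H(u)^+/\delta$ to get the middle inequality. Finally, r ≤ h because ug(x) ≥ 0 on F. Together with r ≤ 0, this gives $h^+\le h-r$. //

Example 3 of [2] shows that r = h alone does not imply v = w. The pattern of that example can be reproduced for every denominator with infimum zero. Hence the condition in Theorem 2.1(b) cannot be replaced by any weaker condition on X and d alone.

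**Theorem 2.2:** *Let X be nonempty, and let d be positive on X with infimum zero. Then there are real valued functions n and g on X, not necessarily concave or continuous, for which F ≠ ∅, v = r = h = 0 and w = 1.*

**Proof:** Fix $x^o\in X$. Put $n(x^o)=g(x^o)=0$, and put $n(x)=d(x)$ and $g(x)=-d(x)^2$ for $x\ne x^o$. Then $F=\{x^o\}$ and v = r = 0. For u > 0,

$$0\le H(u)\le\sup_{t\ge0}\,(t-ut^2)=\frac1{4u}. \tag{2.3}$$

Since also H(0) ≥ 0, we get h = 0.

On the other hand, $L(x^o,u)=0$ and $L(x,u)=1-ud(x)$ for $x\neq x^o$. Because $d(x^o)>0$, the infimum of d over $X\setminus\{x^o\}$ is still zero. Thus $\sup_{x\in X}L(x,u)=1$ for every u ≥ 0, and w = 1. //

Table 2.1 lists four further examples. In each of them X is convex, n and g are concave, and d is affine.

| Example | X | n(x) | d(x) | g(x) | v | r | h | w |
|---|---|---|---|---|---|---|---|---|
| 1 | $x_1\ge1,\ x_2\ge0$ | $-e^{-\sqrt{x_1x_2}}$ | $x_1$ | $-x_2$ | 0 | −1 | 0 | 0 |
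| 2 | $x_1\ge1,\ x_2\ge0$ | $-e^{-\sqrt{x_1x_2}}$ | 1 | $-x_2$ | −1 | 0 | 1 | 0 |
| 3 | $0\le x\le1$ | $x$ | 1 | $-x^2$ | 0 | 0 | 0 | 0 |
| 4 | $0\le x_1\le x_2\le 1,\ x_2>0$ | $x_1$ | $x_2$ | $-x_1^2$ | 0 | 0 | 0 | 1 |

Table 2.1

Examples 1 and 2 take their numerator from a classical example of a convex duality gap (see [8]). In both, n(x) = −1 on F, which gives v and r. For each u ≥ 0, the function n(x) + ug(x) is negative on X and tends to zero along $x=(t^3,1/t)$ as t → +∞, which gives h and w. In Example 1 we have r < h, so Theorem 2.1 does not apply, but Corollary 2.1 still yields v = w. In Example 2 the gap is positive and both upper bounds in (2.2) are exact.

In Example 3, $\sup_{x\in X} L(x,u)=H(u)$ is positive for every u ≥ 0 and satisfies (2.3). Thus (D) need not have a solution in case (b) of Theorem 2.1.

In Example 4, (2.3) holds again. However, L(x,u) ≤ 1 on X, and $L((t,t),u)=1-ut$ tends to 1 as t decreases to zero, so w = 1. The lower bound on d in case (b) therefore cannot be omitted even for a ratio of linear functions on a bounded convex set with one concave constraint.
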